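# Contextual Fraction with One Non-Permutation Table: Fixed Supports and Undecidable Tractability unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Katende proved that the contextual fraction is computable in linear time for models built from permutation tables. The same work shows that the threshold $\mathrm{CF}<1$ obeys the Bulatov–Zhuk dichotomy for fixed languages of binary tables with a common marginal. We show that, unless P = NP, there is no decidable classification of such languages for exact evaluation, for additive approximation to every fixed accuracy, or for any rational threshold strictly between $0$ and $1$. One non-permutation table suffices.

Given a recursively enumerable set $\mathcal S$ and a rational $\vartheta\in(0,1)$, we construct two fixed binary relations: a permutation, and a star forest with one loop. We also construct a line segment of common marginals $p_t$, each of which determines tables with these supports. Every instance has a constant solution. At $t=1/(2n+1)$, the exact contextual fraction is computable in linear time if $n\notin\mathcal S$. If $n\in\mathcal S$, it is NP-hard to distinguish $\mathrm{CF}\le\vartheta-\varepsilon_n$ from $\mathrm{CF}\ge\vartheta+\varepsilon_n$, for a constant $\varepsilon_n>0$. The outcome set is large, and the marginal is not uniform.

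## 1 Introduction

The contextual fraction $\mathrm{CF}$ measures how much of an empirical model cannot be explained by a global distribution [1, 2]. Its complement $\mathrm{NCF}=1-\mathrm{CF}$ is the optimum of a packing program with one column per global assignment.

Fix finitely many binary probability tables with a common marginal $p$, and consider all models assembled from them. Katende [7] obtained two general results in this setting. If every table is supported on a permutation, then a connected instance with holonomy group $H$ satisfies
$$\mathrm{NCF}=p(\mathrm{Fix}(H)),$$
which can be evaluated in linear time. For arbitrary tables, deciding $\mathrm{CF}<1$ is a constraint satisfaction problem (CSP), so it is in P or NP-complete [4, 14]. Exact values and additive approximation over tractable supports are left unclassified [7, Remark 6.5].

We show that, unless P = NP, this gap cannot be closed by a decidable criterion. We construct languages $\mathcal L_t$, each with one permutation table and one other table. Their supports do not depend on $t$, and their entries are affine in $t$. For a recursively enumerable set $\mathcal S$ chosen in advance,
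$$
\text{evaluating CF over }\mathcal L_{1/(2n+1)}\ \text{ is }\
\begin{cases}
\text{possible in linear time},& n\notin\mathcal S,\\
\text{NP-hard},& n\in\mathcal S .
\end{cases}
\tag{1.1}
$$

### 1.1 Setting and closest earlier work

The closest result is Katende's subsequent paper [8]. It gives fixed, always-satisfiable languages for which evaluating or approximating CF is NP-hard. Hardness over tractable supports is therefore known. Our question is whether the hard languages can be told apart from the easy ones. We use the packing formulation of [8] and its device of adding an always-available branch. We also use the classical description of the states of a gain graph by holonomy [13], in the form given in [7].

The dichotomy criteria for finite CSPs and valued CSPs are decidable [5, 9]. Undecidability is known in some neighbouring settings. Larrauri [11] proved it for the question whether certain relaxations solve a promise CSP, and [15] proves it for the tractability of planar counting problems. We use neither result.

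Hiding a hard problem behind a halting computation is a standard device. Checking a guessed run of a counter machine by numerical comparisons comes from work on probabilistic and weighted automata [3, 6, 10]. The interval construction in Lemma 4.1 adapts the usual threshold rounding for minimum cut.

### 1.2 Results and what is new

There are three results.

1. Every packing problem over a fixed finite list of capacity tables can be simulated by one permutation table and one star table with a common marginal. The simulation controls all instances of the two tables, including those that no reduction produces (Section 3).

2. The alternative (1.1) holds. In the hard case there is a constant gap around any rational threshold $\vartheta\in(0,1)$ fixed in advance (Theorem 5.1). Hence, unless P = NP, the tractable languages are not recursively enumerable, even along one line segment of tables with fixed supports (Corollary 5.2).

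3. The accuracy at which approximation becomes NP-hard can be smaller than any prescribed computable function of $n$ (Corollary 5.3).

The main difficulty is the easy half of (1.1). An instance may omit parts of a gadget or share its auxiliary variables in unintended ways, and its exact value must still be found. We arrange that the simulation is inactive until an entire candidate computation is present. A wrong input then lowers the value to a level given by a shortest or longest path. An illegal computation limits the value to $1/2$ (before rescaling), and at that level the NP-hard constraints can always be avoided.

## 2 Table Languages as Packing Problems

**Definition 2.1 (Table language).** A *table language* is a finite set of rational distributions $\mu$ on $O\times O$, where $O$ is finite and all one-variable marginals equal the same distribution $p$. As in [7], the equality table $p(a)\mathbf 1[a=a']$ is always available. An *instance* $I$ is a finite directed multigraph without isolated vertices whose edges are labelled by tables. Loops are allowed.

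Occurrence splitting turns $I$ into a compatible empirical model [7, Section 6]. We write $\mathrm{CF}(I)$ and $\mathrm{NCF}(I)$ for its fractions. Let $|b|$ denote the total mass of a nonnegative measure $b$ on assignments $g$. The primal program of [1] becomes
$$
\mathrm{NCF}(I)=\max\bigl\{|b| : b\{g(u)=a,\ g(v)=a'\}\le\mu(a,a')\ \text{ for all edges }(u,v,\mu)\text{ and all }a,a'\bigr\}.
\tag{2.1}
$$
Indeed, the equality edges force all copies of a variable to agree, and their capacities follow from the other constraints; see [8, Proposition 2.3].

The value of a disconnected instance is the minimum of the values of its components. Restriction gives one inequality, and independent coupling gives the other.

We also need an auxiliary problem without a marginal condition.

**Definition 2.2 (Capacity language).** A *capacity language* on a finite set $D$, with $|D|\ge2$, is a finite list of functions $c:D^k\to[0,1]\cap\mathbb Q$. The arities may differ. An instance $J$ applies these functions to tuples of variables.

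A *solution* is an assignment that selects a positive entry in every constraint. A *packing* is a measure $b$ on assignments with $|b|\le1$ whose marginal on each constraint is at most the corresponding function. Let $\nu(J)$ be the largest mass of a packing, and write $\|c\|=\sum_x c(x)$.

An entry equal to $1$ imposes no restriction, so we identify relations with their indicator functions. We often describe a packing as $\lambda$ times the law of a random solution.

Running times refer to a fixed language and count unit-cost arithmetic and table operations, as in [7]. All numbers used by our algorithm have $O(\log|I|)$ bits.

## 3 Compilation into a Permutation and a Star Table

A *star system* consists of a finite set $X$, positive weights $\omega$ on $X$, a weight-preserving permutation $\sigma$, and a symmetric relation $E$. The graph of $E$ partitions $X$ into stars, and each centre weighs as much as its leaves together.

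Let $I$ have edges labelled by $\sigma$, $E$ and equality. Define $\mathrm{val}(I)$ as the largest mass of a measure on assignments satisfying these relations, subject to
$$b\{g(v)=a\}\le\omega(a)\qquad\text{for all }v\text{ and }a.\tag{3.1}$$

To obtain a table language, add an outcome $\circ$ of weight $w>0$, fixed by $\sigma$ and related by $E$ only to itself. Let $W$ be the total weight and put $p=\omega/W$. Define
$$
\mu_\sigma(a,a')=p(a)\,\mathbf 1[a'=\sigma(a)],\qquad
\mu_E(a,a')=\min\{p(a),p(a')\}\,\mathbf 1[(a,a')\in E].
\tag{3.2}
$$
Both tables have marginals $p$, and the constant assignment $\circ$ satisfies every instance.

**Lemma 3.1 (Vertex capacities).** *For connected $I$,*
$$\mathrm{NCF}(I)=\frac{w+\mathrm{val}(I)}{W}.$$
*Moreover, $\mathrm{val}(I)$ is additive over disjoint unions of star systems.*

*Proof.* Summing the constraints in (2.1) gives $b\{g(v)=a\}\le p(a)$. Conversely, each positive table entry equals $p(a)$ for one of its two outcomes $a$. The vertex bounds therefore imply (2.1) for any measure on satisfying assignments.

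On a connected instance, a satisfying assignment either is constantly $\circ$ or stays inside one member of the disjoint union. These alternatives use disjoint capacities, so their optima add. ∎

**Proposition 3.2 (Compilation).** *Let $c_1,\dots,c_N$ be a capacity language in which $N\ge2$, all arities equal $k\ge2$, $c_1$ is the all-equal relation, and $\|c_i\|>1$ for every $i$. Let $Z\ge|D|^k+\sum_i\|c_i\|$ be rational. There is a star system of total weight $(2k+4)Z$ with the following properties.*

*(a) The triple $(X,\sigma,E)$ depends only on the supports of the $c_i$. For fixed $Z$, the weights are affine functions of their entries.*

*(b) For connected $I$, $\mathrm{val}(I)$ is a sum of at most $2k+4$ terms. Each term is $0$, $Z$, or $\nu(J')$ for an instance $J'$ of the capacity language. This list of terms and instances can be constructed in linear time.*

*(c) From a connected instance $J$ with at least one constraint, one can construct in linear time a connected simple graph $I(J)$ with $\mathrm{val}(I(J))=\nu(J)$. The labelled graph $I(J)$ depends only on $J$, $k$ and $N$.*

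*Proof.* Add a constant function $c_0$ on $D^k$, chosen so that $\sum_{i=0}^N\|c_i\|=Z$. Its value is at least $1$. Let $q_1,\dots,q_N$ be the first $N$ odd primes, let $Q$ be their product, and put $q_0=1$.

The set $X$ consists of $2k+4$ *blocks*, each of weight $Z$.

- The blocks $T_0,\dots,T_k$ are copies of $\{(i,x):0\le i\le N,\ c_i(x)>0\}$. The element $(i,x)$ has weight $c_i(x)$.
- The blocks $D_1,\dots,D_k$ are copies of $D$. The weights on $D_j$ are the image of those on $T_j$ under $(i,x)\mapsto x_j$.
- The blocks $S_0,S_1$ are copies of $\{0,\dots,N\}$. The element $i$ has weight $\|c_i\|$.
- The block $K$ contains two cycles for each $i\in\{0,\dots,N\}$. The cycle $K_i$ has length $Q/q_i$ and total weight $1$. The cycle $K_i'$ has length $Q$ and total weight $\|c_i\|-1$. Weights are constant on each cycle.

The permutation $\sigma$ sends $T_j$ to $T_{j+1\bmod(k+1)}$ and exchanges $S_0$ with $S_1$, in both cases preserving labels. It fixes each $D_j$ pointwise and rotates every cycle of $K$ by one step.

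The relation $E$ joins

- $(i,x)\in T_j$ to $x_j\in D_j$, for $1\le j\le k$;
- $(i,x)\in T_0$ to $i\in S_0$;
- every element of $K_i\cup K_i'$ to $i\in S_1$.

This is a star system, and (a) holds. We call $i$ the *index* of each of the elements $(i,x)\in T_j$, $i\in S_0$, $i\in S_1$ and of the elements of $K_i\cup K_i'$.

*Proof of (b).* Both $\sigma$ and $E$ induce permutations of the set of blocks. A *mode* is an assignment of blocks to the vertices of $I$ that respects these permutations and the equality edges. There are at most $2k+4$ modes, and propagation finds them. Distinct modes differ at every vertex, so their contributions to $\mathrm{val}(I)$ add.

Fix a mode. A *cluster* is a component of the graph formed by the $\sigma$-edges and equality edges. In a cluster of type $T$, $D_j$ or $S$, these edges say only that all vertices have the same label.

In a cluster of type $K$, the value at a root determines all other values. The root value ranges over the fixed set of the holonomy group [7, Lemma 3.2]. On $K$, that group is generated by $\sigma^d$ for a divisor $d$ of $Q$. It fixes exactly the cycles whose lengths divide $d$. Since $\mathrm{lcm}(Q/q_i,Q/q_{i'})=Q$ for $i\ne i'$, the fixed set is all of $K$, a single $K_i$ with $i\ge1$, or empty. In the second case, call the cluster *pinned to $i$*.

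Group the clusters of types $T$, $S$ and $K$ into *classes*, namely the components formed by the $E$-edges between them. Every satisfying assignment has a constant index on each class. There are three cases.

First, suppose that some fixed set is empty, or that some class contains clusters pinned to different indices. The mode then contributes $0$.

Second, suppose that every cluster of type $K$ has fixed set $K$. Choose $(i,x)$ with probability $c_i(x)/Z$. Then choose an element of $K_i\cup K_i'$ with probability proportional to its weight. Give the labels $(i,x)$, $x_j$ and $i$ to all clusters of types $T$, $D_j$ and $S$, respectively. Give the chosen element of $K$ to the root of every cluster of type $K$. Each vertex now has law $\omega/Z$ on its block. The mode contributes $Z$, the full weight of a block.

In the remaining case there is a pinned cluster, and the pins are consistent. Give every $T$-cluster $k$ variables. Identify the $j$th variables of two $T$-clusters whenever both are adjacent to a common $D_j$-cluster. If the class of a $T$-cluster contains a pin to $i$, impose $c_i$ on its variables. Call the resulting instance $J'$.

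The root of a pinned cluster limits the mass to $1$. Reading off the labels of the $T$-clusters therefore turns any feasible measure in this mode into a packing of $J'$.

Conversely, start with a packing of $J'$. Give each pinned class its prescribed index and every other class the index $0$. The labels of the clusters of types $T$, $D_j$ and $S$ are then determined. In each $K$-cluster of index $i$, choose the root value uniformly from $K_i$.

The bounds (3.1) hold on $T$-clusters in pinned classes because we started with a packing. They hold on $K$-clusters because $K_i$ has weight $1$. Every other outcome used has weight at least $1$. Thus the mode contributes exactly $\nu(J')$.

All these steps are graph traversals or holonomy computations, and take linear time.

*Proof of (c).* Replace each variable $v$ by copies $v_1,\dots,v_k$ subject to $c_1(v_1,\dots,v_k)$. Use $v_j$ wherever $v$ occurred in position $j$. This does not change $\nu$.

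Create a vertex for each copy, and attach to it directed $\sigma$-cycles of lengths $3$ and $4$. For each constraint $c_i$, including the new equality constraints, create

- a directed $\sigma$-path $\tau_0\to\dots\to\tau_k$, with an $E$-edge from $\tau_j$ to the $j$th argument for $j\ge1$;
- a $\sigma$-edge $s_0\to s_1$ and an $E$-edge $\tau_0s_0$;
- a directed $\sigma$-cycle of length $Q/q_i$, with one vertex joined to $s_1$ by an $E$-edge.

The graph is connected and simple. It has a mode in which $\tau_j$ lies in $T_j$, and this mode contributes $\nu(J)$ by the third case above.

There is no other mode. The cycles of lengths $3$ and $4$ force each variable vertex into a $\sigma$-invariant block, hence into $K$ or some $D_j$. Thus $\tau_1,\dots,\tau_k$ lie in blocks among $T_1,\dots,T_k,S_1$. The block $S_1$ is impossible, since $k\ge2$ and a neighbouring path vertex would have to lie in $S_0$. Finally, $k$ consecutive blocks of the cycle $T_0,\dots,T_k$ that avoid $T_0$ must be $T_1,\dots,T_k$. ∎

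## 4 Counter Machines as Capacity Languages

Fix a recursively enumerable set $\mathcal S\subseteq\{1,2,\dots\}$. There is a deterministic counter machine, with some number $d$ of counters, that halts from $(n,0,\dots,0)$ exactly when $n\in\mathcal S$ [12].

Represent the machine by a flow chart with initial state $\mathsf{init}$ and a different final state $\mathsf{halt}$. Each arc $\alpha$ has an update $\Delta_\alpha\in\{-1,0,1\}^d$ and a set of *tested* counters. A conditional decrement gives two arcs: one decrements the counter, and the other tests it for zero.

Add three states and four *input arcs*:
$$
\mathsf{start}\to\mathsf a,\qquad \mathsf a\to\mathsf a',\qquad \mathsf a'\to\mathsf a,\qquad \mathsf a\to\mathsf{init}.
$$
The second arc increments counter $1$, and the other three do nothing. The first and fourth are called the *entry* and *exit* arcs. Give $\mathsf a$ parity $0$, and give $\mathsf{start}$, $\mathsf a'$ and $\mathsf{init}$ parity $1$. Each input arc changes parity.

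A walk from $\mathsf{start}$ to $\mathsf{halt}$ is *complete*. Start it with all counters zero. It is *legal* if, after each arc, all counters are nonnegative and those tested by that arc are zero. A legal complete walk that makes $n$ rounds of the input loop exists exactly when $n\in\mathcal S$, and is then unique. Let $\ell_n\ge2n+2$ be its length.

Two gadgets, called *rulers*, will bound the number of rounds from below and from above. Ruler $1$ is carried by all four input arcs. Ruler $2$ is carried by the two arcs of the loop.

### 4.1 The language $\mathcal C_t$

Let $0\le t\le1/3$ be rational, and put
$$\beta_1=\frac{3+t}{8},\qquad \beta_2=\frac{3-t}{8}.$$
The domain $D$ is a disjoint union of *sorts*. Each argument of each table has a prescribed sort, and the table vanishes outside these sorts.

**Nodes and colours.** There is a colour sort with three elements. There is also a node sort for each state of the chart. A node value consists of

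- two flags $f,f'\in\{0,1\}$;
- three further bits $y,x^1,x^2$;
- registers $r^{i,s}\in\{-1,0,1\}$, for $1\le i\le d$ and $s=\pm1$.

In the sort $\mathsf{start}$ we require $f=1$ and all registers zero. In the sort $\mathsf{halt}$ we require $f'=1$.

**Meters.** The remaining sorts are meter sorts. Each has a value $\mathsf{off}$ and the other values listed below. Each also has a unary table, its *calibration*, which gives $\mathsf{off}$ capacity $0$.

| Kind of meter | Sorts | Other values | Their capacities |
|---|---|---|---|
| balance | two sorts | $0,\ 1$ | $1,\ 1/4$ |
| zone | one for each ruler and parity | $0,\ 1$ | $1,\ 1/8$ |
| tick | one for each ruler $\kappa$ and arc carrying it | $\mathsf L,\ \mathsf R,\ \mathsf M$ | $1,\ 1,\ \beta_\kappa$ |

**Forms.** Let $u$ and $v$ be node values at the tail and head of an arc $\alpha$. The *forms* of $\alpha$ are the following functions of $(u,v)$:
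$$y_u;\tag{4.1}$$
$$r_v^{i,s}-r_u^{i,s}-s\Delta_{\alpha,i}\,y_u\qquad\text{for all }i,s;\tag{4.2}$$
$$y_u-r_v^{i,s}\qquad\text{if }s=-1,\text{ or if }s=+1\text{ and }\alpha\text{ tests }i.\tag{4.3}$$
They take integer values in $[-3,3]$.

**Steps.** For each arc $\alpha$ there is a relation $\mathrm{Step}_\alpha$. Its arguments are

- the nodes $u$ and $v$;
- six balance meters for each form, three of each sort;
- for each ruler carried by $\alpha$, a tick $m$ and zone meters $z,z'$ with the parities of $u,v$, respectively.

The relation holds automatically if any of its meters is $\mathsf{off}$. Otherwise it requires $f_u\le f_v$ and $f'_v\le f'_u$. If in addition $f_u=f'_v=1$, it also requires the following.

(S1) We have $y_u=y_v$, and the six meters of each form $\varphi$ sum to $3-\varphi(u,v)$.

(S2) For each ruler $\kappa$ carried by $\alpha$,
$$\mathbf 1[m=\mathsf R]+x^\kappa_u\le z,\qquad \mathbf 1[m=\mathsf L]\le x_v^\kappa\le z'.$$

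(S3) For ruler $1$, we have $m\ne\mathsf R$ on the entry arc and $m\ne\mathsf L$ on the exit arc.

**Colouring.** The relation $\mathrm{Col}(u,\chi,\chi')$ takes a node of sort $\mathsf{halt}$ and two colours. It says that $y_u=1$ implies $\chi\ne\chi'$.

The language $\mathcal C_t$ consists of the calibrations, the step relations and $\mathrm{Col}$. Its supports do not depend on $t$, its entries are affine in $t$, and each table has total greater than $1$.

### 4.2 Values of arbitrary instances

If an instance uses a variable in two different sorts, its value is $0$. Assume from now on that this does not happen.

A meter variable is *calibrated* if its calibration occurs as a constraint on it. A step constraint is *wired* if all its meters are calibrated. The wired steps form a directed graph on the node variables. A wired step is *live* if it lies on a walk in this graph from a node of sort $\mathsf{start}$ to a node of sort $\mathsf{halt}$.

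In every solution, the flag $f$ propagates forward along wired steps and $f'$ propagates backward. Hence (S1)–(S3) hold on every live step.

Conversely, set all uncalibrated meters to $\mathsf{off}$. Set $f=1$ exactly on the nodes reachable from a $\mathsf{start}$ node, and $f'=1$ exactly on those from which a $\mathsf{halt}$ node is reachable. Provided no calibrated meter is $\mathsf{off}$, all step constraints then reduce to (S1)–(S3) on the live steps. We make this choice in every construction below.

Suppose that a live step exists. For a fixed ruler, say that the tick $m'$ *follows* $m$ if some live step using $m$ ends at a node where a live step using $m'$ begins. A *chain* is a sequence of ticks of live steps, each following the previous one. Repetitions are allowed, and the length of a chain is its number of terms.

Let $h_1$ be the least length of a chain of ruler $1$ from an entry tick to an exit tick. Let $h_2\le\infty$ be the supremum of the lengths of the chains of ruler $2$. Put
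$$
\rho_1=\frac12+\frac18\Bigl(t-\frac1{h_1}\Bigr),\qquad
\rho_2=\frac12+\frac18\Bigl(\frac1{h_2}-t\Bigr),\qquad
\rho=\min\{\rho_1,\rho_2\}.
\tag{4.4}
$$
If no live step carries ruler $2$, put $\rho_2=1$ instead.

These numbers can be computed in linear time. Replace each live step of a ruler by two arcs $u\to m\to v$. Breadth-first search then gives $h_1$, and cycle detection followed by topological sorting gives $h_2$.

**Lemma 4.1 (Rulers).** *Suppose that a live step exists. Every packing has mass at most $\rho$. Conversely, for each $\kappa$ there is a joint distribution of the bits $x^\kappa$ and the calibrated meters of ruler $\kappa$ that satisfies that ruler's conditions (S2), (S3) on all live steps and respects its calibrations at every mass $\lambda\le\rho_\kappa$.*

*Proof.* Take a packing $b$ of mass $\lambda$. For a tick $m$ of a live step, write $L_m=b\{m=\mathsf L\}$ and $R_m=b\{m=\mathsf R\}$. Its calibration gives
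$$L_m+R_m\ge\lambda-\beta_\kappa.$$
By (S2), we have $L_m,R_m\le1/8$. If $m'$ follows $m$ through a node $v$, then (S2) also gives
$$L_m+R_{m'}\le b\{x_v^\kappa=1\}+R_{m'}\le\frac18 .$$
Summing along a chain $m_1,\dots,m_h$ yields
$$h(\lambda-\beta_\kappa)\le R_{m_1}+\frac{h-1}{8}+L_{m_h}.$$
For a chain of ruler $1$ from entry to exit, both end terms vanish by (S3). This gives $\lambda\le\rho_1$. For ruler $2$, each end term is at most $1/8$, which gives $\lambda\le\rho_2$.

For the converse, give the value $\mathsf L$ to every calibrated tick that occurs in no live step. If ruler $2$ has no live step, also set its bits and calibrated zone meters to $0$; nothing more is needed for it.

Otherwise we choose numbers $L_m,R_m\in[0,1/8]$ as follows.

- For $\kappa=1$, let $H(m)$ be the least length of a chain from an entry tick to $m$, truncated at $h_1$. Put $8L_m=1-H(m)/h_1$ and $8R_m=(H(m)-1)/h_1$.
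- For $\kappa=2$ and $h_2<\infty$, let $H(m)$ be the greatest length of a chain ending at $m$. Put $8L_m=H(m)/h_2$ and $8R_m=1-(H(m)-1)/h_2$.
- For $\kappa=2$ and $h_2=\infty$, put $L_m=0$ and $R_m=1/8$.

When $m'$ follows $m$, we have $H(m')\le H(m)+1$ in the first case and $H(m')\ge H(m)+1$ in the second. Thus in all three cases
$$
L_m+R_m=\rho_\kappa-\beta_\kappa,\qquad
L_m+R_{m'}\le\tfrac18\quad\text{if }m'\text{ follows }m.
\tag{4.5}
$$
For ruler $1$, moreover, $R_m=0$ on entry ticks and $L_m=0$ on exit ticks.

Choose a uniform point of $[0,\rho_\kappa)$, noting that $\rho_\kappa>1/4$. Call $[0,1/8)$ the zone of parity $0$ and $[1/8,1/4)$ the zone of parity $1$. Define the variables as functions of this point.

- Each calibrated zone meter is the indicator of the zone of its parity.
- A tick $m$ equals $\mathsf L$ on the initial segment of length $L_m$ of its head's zone. It equals $\mathsf R$ on the final segment of length $R_m$ of its tail's zone, and equals $\mathsf M$ elsewhere. The two zones are different and are determined by the sort of $m$.
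- The bit $x_v^\kappa$ is the indicator of an initial segment of the zone of $v$. Its length is the largest $L_m$ among live steps of this ruler ending at $v$. If there is no such step, $x_v^\kappa=0$.

Condition (S3) holds, and the inequality in (4.5) gives (S2). A zone meter equals $1$ on a set of length $1/8$. A tick equals $\mathsf M$ on a set of length $\rho_\kappa-L_m-R_m=\beta_\kappa$. The calibrations therefore hold at mass $\rho_\kappa$, and at every smaller mass. ∎

**Proposition 4.2 (All instances).** *Let $J$ be an instance of $\mathcal C_t$ with consistent sorts. If it has no live step, then $\nu(J)=1$. If it has a live step, then*
$$\min\{\tfrac12,\rho\}\le\nu(J)\le\rho.\tag{4.6}$$
*In the latter case, if $t=1/(2n+1)$ with $n\ge1$ and $\nu(J)>1/2$, then $n\in\mathcal S$ and $\nu(J)\le\frac12+\frac1{3\ell_n}$.*

*Proof.* Set every bit $y$ and every register to zero. Then all forms vanish, and all $\mathrm{Col}$ constraints hold for arbitrary colours. If there is no live step, give each calibrated meter a value of capacity $1$. This single solution can carry mass $1$.

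Suppose that there is a live step. Toss one fair coin to select one of the two balance sorts. Set the calibrated meters of that sort to $1$, and those of the other sort to $0$. Each group of six meters sums to $3$, so (S1) holds. The balance calibrations hold up to mass $1/2$. Sampling the two rulers independently as in Lemma 4.1 proves the lower bound in (4.6). The upper bound is part of that lemma.

Now let $t=1/(2n+1)$, and let $b$ be a packing of mass $\frac12+\varepsilon$ with $\varepsilon>0$. Choose a complete walk of live steps, with nodes $u_0,\dots,u_\ell$. Suppose that its image in the chart makes $j$ rounds of the input loop.

Since $\rho_1>1/2$, we have $2j+2\ge h_1>2n+1$, so $j\ge n$. Since $\rho_2>1/2$, we have $2j\le h_2<2n+1$, so $j\le n$. Hence $j=n$.

For any form $\varphi$ of a live step, (S1) and the six calibrations give $\int(3-\varphi)\,db\le6/4$. Equivalently,
$$\int\varphi\,db\ge3\varepsilon.\tag{4.7}$$
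The integral $\theta=\int y_{u_\tau}\,db$ does not depend on $\tau$, by (S1). It is positive by (4.1) and (4.7).

Put $\xi_\tau^{i,s}=\int r_{u_\tau}^{i,s}\,db$. Let $C_i(\tau)\in\mathbb Z$ be the sum of the first $\tau$ updates to counter $i$. The registers vanish at $u_0$, so summing (4.7) for the forms (4.2) gives
$$\xi_\tau^{i,s}\ge s\,C_i(\tau)\,\theta+3\tau\varepsilon.\tag{4.8}$$

Whenever the $\tau$th arc has the form (4.3) for $(i,s)$, inequality (4.7) gives $\xi_\tau^{i,s}<\theta$. By (4.8), the integer $sC_i(\tau)$ is then less than $1$, so it is at most $0$. Taking $s=-1$ shows that all counters stay nonnegative. Taking $s=+1$ shows that the tested counters vanish.

The walk is therefore legal, so $n\in\mathcal S$ and $\ell=\ell_n$. Finally, adding (4.8) for the two signs gives
$$6\ell\varepsilon\le\xi_\ell^{1,+1}+\xi_\ell^{1,-1}\le2. \qquad∎$$

Define $\hat\nu(J)$ to be $0$ for inconsistent sorts, $1$ if there is no live step, and $\min\{1/2,\rho\}$ otherwise.

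**Corollary 4.3 (Linear-time evaluation).** *The number $\hat\nu(J)$ is computable in linear time. It equals $\nu(J)$ if $t=0$, or if $t=1/(2n+1)$ with $n\ge1$ and $n\notin\mathcal S$. If $t=1/(2n+1)$ with $n\in\mathcal S$, then*
$$0\le\nu(J)-\hat\nu(J)\le\frac1{3\ell_n}.$$

*Proof.* By (4.6), the two numbers can differ only if a live step exists and $\nu(J)>1/2$. In that case $\hat\nu(J)=1/2$. For $t=0$ this case is impossible, because $\rho_1<1/2$. For the other values of $t$, apply the last assertion of Proposition 4.2. ∎

### 4.3 Instances built from a halting run

Let $n\in\mathcal S$. For $j\ge1$, consider the complete walk that makes $j$ rounds of the input loop and then follows the arcs of the machine's halting run on $n$. Let $P_j$ be the instance with one step for each arc of this walk, distinct nodes, and fresh calibrated meters for every step. It has $h_1=2j+2$ and $h_2=2j$.

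For a graph $G$, form $J_G$ from $P_n$ as follows. Add a colour variable for each non-isolated vertex of $G$. For each edge $\chi\chi'$, add the constraint $\mathrm{Col}(u,\chi,\chi')$, where $u$ is the last node of $P_n$.

**Proposition 4.4 (Colouring gap).** *Let $n\in\mathcal S$, $t=1/(2n+1)$ and $\eta=(\ell_n+1)^{-2}$. If $G$ is $3$-colourable, then $\nu(J_G)\ge\frac12+\frac\eta8$. Otherwise $\nu(J_G)=\frac12$.*

*Proof.* Write $\ell=\ell_n$. By (4.4),
$$\rho=\frac12+\frac{1}{8(2n+1)(2n+2)}\ge\frac12+\frac\eta8.$$

If $G$ is not $3$-colourable, every solution has $y=0$ at the last node, and hence at every node. Inequality (4.7) for the form (4.1) excludes any mass above $1/2$. The lower bound in (4.6) then gives equality.

Suppose that $G$ has a proper $3$-colouring, and fix one. Let all nodes share one random bit $y$ with mean $\theta=1/(\ell+1)$. At the $\tau$th node, choose $r^{i,s}$ with mean
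$$s\,C_i(\tau)\,\theta+\tau\eta,$$
taking it identically zero when $\tau=0$. This is possible because the absolute value of the mean is at most $\ell\theta+\ell\eta\le1$.

The forms (4.1) have mean $\theta\ge\eta$, and the forms (4.2) have mean $\eta$. Legality of the walk shows that the forms (4.3) have mean at least $\theta-\ell\eta=\eta$.

Given the node values, set a uniformly random subset of size $3-\varphi$ of the six meters of each form $\varphi$ to $1$, and set the others to $0$. Each balance meter equals $1$ with probability at most $\frac12-\frac\eta6$. Since
$$\Bigl(\frac12+\frac\eta8\Bigr)\Bigl(\frac12-\frac\eta6\Bigr)<\frac14,$$
the balance calibrations hold at mass $\frac12+\frac\eta8$. Lemma 4.1 supplies the two rulers at this mass. ∎

## 5 Fixed Supports and Undecidable Tractability

**Theorem 5.1 (Two-table alternative).** *Let $\mathcal S\subseteq\{1,2,\dots\}$ be recursively enumerable, and let $\vartheta\in(0,1)$ be rational. There are a finite set $O$, a permutation $\sigma$ of $O$, a symmetric relation $E$ whose graph is a star forest together with one isolated loop, and strictly positive distributions $p_t$ for $0\le t\le1/3$, with the following properties.*

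*For rational $t$, formula (3.2) defines a table language $\mathcal L_t$ with common marginal $p_t$. Its entries are affine in $t$, its supports are independent of $t$, and every instance has a constant solution. For $n\ge1$ and $t=1/(2n+1)$:*

*(i) If $n\notin\mathcal S$, then $\mathrm{CF}(I)$ is computable exactly, for every instance $I$, in linear time.*

*(ii) If $n\in\mathcal S$, then it is NP-hard, even on connected simple graphs, to distinguish*
$$\mathrm{CF}(I)\le\vartheta-\varepsilon_n\quad\text{from}\quad\mathrm{CF}(I)\ge\vartheta+\varepsilon_n .$$
*Here $\varepsilon_n=1/(16W(\ell_n+1)^2)$, where $\ell_n$ is the length of the halting walk of Section 4 and $W$ is independent of $n$.*

*(iii) If $n\in\mathcal S$, the algorithm in (i) has additive error at most $1/\ell_n$.*

*Proof.* We combine two copies of the construction. The first depends on $t$. The second is always tractable and is used to centre the gap at $\vartheta$.

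Pad all tables of $\mathcal C_t$ to a common arity $k\ge2$ by requiring the added arguments to equal the last original argument. Let $\mathbf 1$ denote the all-ones table of arity $k$. Form two lists of the same length:
$$
\mathcal A_t=(=,\ \mathbf 1,\ \mathcal C_t,\ \mathbf 1,\dots,\mathbf 1),\qquad
\mathcal B=(=,\ \mathbf 1,\ \mathbf 1,\dots,\mathbf 1,\ \mathcal C_0).
$$
Thus each list has all-ones tables in the positions where the other has its copy of $\mathcal C_t$ or $\mathcal C_0$. An instance over either list reduces in linear time to an instance over that copy, with the same value. It suffices to perform the identifications required by equality and padding, and to delete the all-ones constraints.

Choose one integer $Z$ that is large enough for Proposition 3.2 for both lists and all $t$, and that makes
$$w=\frac{(1-\vartheta)(4k+8)Z-1}{\vartheta}$$
positive. Compile both lists, take the disjoint union of the two star systems, and add $\circ$ with weight $w$. The total weight $W=w+(4k+8)Z$ does not depend on $t$, and $w+1=(1-\vartheta)W$.

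Proposition 3.2(a) gives the assertions about entries and supports. By Lemma 3.1, every connected instance satisfies
$$
\mathrm{CF}(I)=\vartheta+\frac{1-\mathrm{val}_{\mathcal A_t}(I)-\mathrm{val}_{\mathcal B}(I)}{W}.
\tag{5.1}
$$

For each component of an input, expand the two values using Proposition 3.2(b), and replace every term $\nu$ by $\hat\nu$. Evaluate (5.1) and return the maximum over the components. This takes linear time.

By Corollary 4.3, the terms from $\mathcal B$ are always exact, and those from $\mathcal A_t$ are exact when $n\notin\mathcal S$. This proves (i). When $n\in\mathcal S$, the error is at most $(2k+4)/(3\ell_nW)\le1/\ell_n$, which proves (iii).

For (ii), put $\delta=1/(16(\ell_n+1)^2)$ and $j=(\ell_n+1)^2-1$. Over $\mathcal C_0$, equations (4.4) and (4.6) give
$$\nu(P_j)=\frac12-\frac1{8(2j+2)}=\frac12-\delta .$$

Given a graph $G$, write $J_G$ in the positions that $\mathcal C_t$ occupies in $\mathcal A_t$. On new variables, write $P_j$ in the positions that $\mathcal C_0$ occupies in $\mathcal B$. Join the two parts by one constraint using the common all-ones table.

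The resulting instance $J$ is connected. Its value is $\nu(J_G)$ over $\mathcal A_t$ and $\frac12-\delta$ over $\mathcal B$. Proposition 3.2(c) produces the same graph $I(J)$ for both lists. Hence (5.1) gives
$$\mathrm{CF}(I(J))=\vartheta+\frac{\frac12+\delta-\nu(J_G)}{W}.$$
By Proposition 4.4, this is at most $\vartheta-\delta/W$ if $G$ is $3$-colourable, and equals $\vartheta+\delta/W$ otherwise. For fixed $n$, this is a polynomial-time many-one reduction from $3$-colourability. ∎

For the next two statements, fix a rational $\vartheta\in(0,1)$ and take $\mathcal S$ to be recursively enumerable but undecidable.

**Corollary 5.2 (No effective classification).** *Assume P ≠ NP. Consider any one of the following tasks over $\mathcal L_t$:*

- *computing $\mathrm{CF}$ exactly;*
- *approximating $\mathrm{CF}$ to every fixed positive additive error;*
- *deciding $\mathrm{CF}<\vartheta$;*
- *deciding $\mathrm{CF}\le\vartheta$.*

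*The set of rational $t\in[0,1/3]$ for which the task can be performed in polynomial time is not recursively enumerable. It is also not the set of rational points of a semialgebraic set.*

*Proof.* By Theorem 5.1, the number $1/(2n+1)$ belongs to this set exactly when $n\notin\mathcal S$. The complement of $\mathcal S$ is not recursively enumerable, which gives the first assertion. A semialgebraic subset of the line contains either finitely many or all but finitely many of the points $1/(2n+1)$. Either possibility would make $\mathcal S$ decidable. ∎

In particular, unless P = NP, these tractable languages cannot be characterized by the existence of a finite, mechanically checkable witness, such as a polymorphism of some arity.

**Corollary 5.3 (Uncomputably small hardness scale).** *For every computable function $F$ from the positive integers to themselves, there is an $n$ with the following property. Over $\mathcal L_{1/(2n+1)}$, approximating $\mathrm{CF}$ is NP-hard for some constant additive error, but error $1/F(n)$ is achievable in linear time.*

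*Proof.* Some $n\in\mathcal S$ has $\ell_n>F(n)$, since otherwise running the machine for $F(n)$ steps would decide $\mathcal S$. Apply Theorem 5.1(ii) and (iii). ∎

**Remark 5.4 (Both tables are needed).** Languages consisting only of permutation tables are solved in linear time by [7]. One non-permutation table is therefore the least possible number.

The table $\mu_E$ is also easy by itself. After equality edges are contracted, a connected bipartite instance has $\mathrm{NCF}=1$: sample one pair from $\mu_E$ and place its two entries on the two sides. A connected non-bipartite instance has only the solution $\circ$, so $\mathrm{NCF}=p_t(\circ)$.

## 6 Discussion, Limits, and Open Problems

The threshold $\mathrm{CF}<1$ asks only whether one solution exists, so it depends only on the supports. A threshold inside $(0,1)$ also constrains the probabilities with which solutions are used. Those probabilities can store unbounded counters, although the outcome set is finite.

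The construction has three limitations. The outcome set is very large, and the marginal is not uniform. The language depends on the chosen threshold $\vartheta$. The gap depends on $n$, so the theorem does not concern approximation to one accuracy prescribed in advance for all languages.

We have ruled out an effective classification, assuming P ≠ NP. We have not produced a language of intermediate complexity: each $\mathcal L_{1/(2n+1)}$ is either solvable in linear time or NP-hard.

**Open Problem 6.1 (Non-effective dichotomy).** Is exact evaluation of CF either polynomial-time solvable or NP-hard for every fixed table language?

**Open Problem 6.2 (The remaining endpoint).** Is there a decidable classification for the problem $\mathrm{CF}=0$? Our simulation discards outcomes by holonomy, so it does not reach this threshold.

## 7 Conclusion

Permutation tables admit a linear-time formula, and the support threshold admits a decidable dichotomy. Unless P = NP, adding a single star table to a single permutation table makes it undecidable whether the exact contextual fraction is tractable. The same holds at every rational threshold strictly between $0$ and $1$. In each case the supports can be kept fixed, with only one probability parameter varying.

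## Appendix A. A Concrete Ruler Calculation

Take $n=2$, so that $t=1/5$. Consider a path instance with fresh calibrated meters whose complete walk makes $j$ rounds of the input loop. Formula (4.4) gives the following values.

| $j$ | $\rho_1$ | $\rho_2$ | $\nu$ |
|---|---|---|---|
| $1$ | $79/160$ | $43/80$ | $79/160$ |
| $2$ | $121/240$ | $81/160$ | at least $1/2$ |
| $3$ | $163/320$ | $119/240$ | $119/240$ |

For $j=1$ and $j=3$, one ruler holds the value below $1/2$ and determines it exactly, whatever the rest of the walk does. For $j=2$, the value exceeds $1/2$ exactly when the walk is legal. Only in that case can added colouring constraints change the value.
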